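\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hl}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}

\title{A relaxed Method of Ellipcenters for Lipschitz semialgebraic minimization: convergence without finite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Method of Ellipcenters (ME) minimizes a differentiable strongly convex function using chords normal to its level sets. We study such steps for locally Lipschitz semialgebraic functions, which need not be differentiable or convex. Our main result is a displacement inequality. It implies that a bounded subgradient sequence with strictly decreasing values converges as soon as its step lengths are square summable, and the exponent two is optimal. In particular, for bounded subgradient sequences, sufficient decrease alone forces convergence, with no relative error condition and no restriction on the step sizes. We then give a relaxed version of ME whose bounded sequences converge to a single Clarke critical point. Its simplest variant is gradient descent with a monotone randomized line search. For coercive functions in our class and a random initial point with a density, this variant is almost surely well defined and convergent, although its trajectory may have infinite length.
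\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{pb}
\min\{f(x):x\in\R^n\},
\end{equation}
where $f:\R^n\to\R$ is locally Lipschitz and semialgebraic. This assumption is in force everywhere except in Section~\ref{sec:linear}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we first recall the terminology.

\begin{definition}
A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients of $f$ at points tending to $x$. The point $x$ is critical if $0\in\partial f(x)$.
\end{definition}

This class contains finite maxima of polynomials, the largest eigenvalue of a symmetric polynomial matrix, and least squares losses of ReLU networks.

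Behling, Corr\^ea Aquines, Ferreira Zanatta and Guigues \cite{ME} study \eqref{pb} for differentiable strongly convex $f$. Their Method of Ellipcenters (ME) follows $-\nabla f(x^k)$ until it reaches a second point $y^k$ with $f(y^k)=f(x^k)$. In the plane of the two gradients, the ellipses tangent to the level set at $x^k$ and $y^k$ have their centers on a half-line, and ME minimizes $f$ there. The variant ME-midpoint simply takes the midpoint of the chord $[x^k,y^k]$. They prove that the iterates converge, and they propose nondifferentiable objectives and relaxation as further directions. Relaxation was later studied for quadratics in \cite{BGO}.

Without differentiability there are two difficulties. The first is \emph{jamming}: line searches along gradients can converge to a point that is not critical \cite{Wolfe,AO}. This also happens to ME-midpoint (Section~\ref{sec:ex}). The usual remedies collect many subgradients, in a bundle or by sampling \cite{Wolfe,BLO}. We instead go almost all the way back to the current level, by requiring
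\begin{equation}\label{test}
0<\sigma\|x^{k+1}-x^k\|^2\le f(x^k)-f(x^{k+1})\le 2\sigma\|x^{k+1}-x^k\|^2 .
\end{equation}
Tests of this type come from derivative-free optimization \cite{DGG}. With random or dense search directions, they are known to give critical cluster points for Lipschitz functions \cite{REQS}.

The second difficulty is to prove that the iterates converge at all. The standard theory rests on the Kurdyka--{\L}ojasiewicz inequality \cite{Kurdyka}. It assumes either an Armijo-type decrease \cite{AMA}, or the \emph{sufficient decrease} condition
\begin{equation}\label{sd}
f(x^k)-f(x^{k+1})\ge\sigma\|x^{k+1}-x^k\|^2
\end{equation}
together with the relative error condition $\dist(0,\partial f(x^{k+1}))=O(\|x^{k+1}-x^k\|)$ \cite{ABS}. In both cases it proves that the trajectory has finite length. That conclusion is false in our setting, already for $f(u,v)=|u|+v^2$.

For the subgradient method with prescribed diminishing step sizes, cluster points of bounded sequences are critical \cite{DDKL}. The closest result to ours is due to Lai and Song \cite{LS}. They bound the diameter of subgradient sequences by projecting them onto strata, and deduce that bounded sequences converge when the step sizes are of order $1/k$. They do not need decreasing values, but their convergence theorem does not cover step sizes produced by a line search.

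We prove that if $x^{k+1}=x^k-\alpha_kg^k$ with $g^k\in\partial f(x^k)$, the points stay in a fixed ball, and their values decrease within a small interval above a level $\ell$, then
\begin{equation}\label{intro}
\|x^N-x^1\|\le C\Big[\Big(\sum_{k<N}\|x^{k+1}-x^k\|^2\Big)^{1/2}+(f(x^1)-\ell)^\nu-(f(x^N)-\ell)^\nu\Big].
\end{equation}
The constants $C,\nu>0$ do not depend on the sequence, and the $\alpha_k$ are arbitrary. The difference of powers is the {\L}ojasiewicz bound for gradient flows. Thus the whole effect of discretization, including all oscillation across kinks, is paid for by the squares of the steps. Theorem~\ref{main} proves \eqref{intro} in a form that also covers the two-gradient steps of ME. We obtain the following results, which to our knowledge are new.
\begin{itemize}
\item Every bounded subgradient sequence satisfying \eqref{sd} converges (Theorem~\ref{decrease}).
\item Every bounded sequence of relaxed ME converges to a critical point (Theorem~\ref{global}). For coercive $f$, a randomized version with one gradient per iteration is almost surely well defined and convergent (Corollary~\ref{as}).
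\item In \eqref{intro}, the $\ell_2$ norm of the step lengths cannot be replaced by an $\ell_p$ norm with $p>2$ (Proposition~\ref{sharp}).
\end{itemize}
We do not bound the number of iterations in the nonsmooth case.

Section~\ref{sec:algo} states the algorithm. Section~\ref{sec:prop} studies its steps and the geometry of level sets. Section~\ref{sec:conv} contains the convergence proofs, Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:conc} concludes.

\section{Algorithm}\label{sec:algo}

The direction $d^k$ below is that of the half-line of centers computed in \cite{ME}. The minimization along it is replaced by the test \eqref{test}.

\medskip
\hl

\noindent Relaxed Method of Ellipcenters (RME).

\hl

\noindent\textbf{Inputs:} $x^1\in\R^n$, $\sigma>0$, $\gamma\in(0,1)$, $k=1$.

\smallskip
\noindent\textbf{Step 1.} Choose $g^k\in\partial f(x^k)$. If $g^k=0$, stop. Otherwise set $u^k=g^k/\|g^k\|$.

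\smallskip
\noindent\textbf{Step 2 (center step, optional).} Look for $y^k=x^k-\lambda_ku^k$ with $\lambda_k>0$ and $f(y^k)=f(x^k)$, and for a nonzero $h^k\in\partial f(y^k)$, such that the angle $\theta_k$ between $u^k$ and $-h^k$ satisfies $\cos\theta_k>0$ and $\sin\theta_k\ge\gamma$. Set
\[
w^k=-h^k+\langle h^k,u^k\rangle u^k,\qquad d^k=\frac{w^k}{\|w^k\|}-\frac{\tan\theta_k}{2}\,u^k .
\]
Look for $v_k\ge0$ such that $x^{k+1}=\frac12(x^k+y^k)+v_kd^k$ satisfies \eqref{test}. If these searches succeed, go to Step 4.

\smallskip
\noindent\textbf{Step 3 (chord step).} Find $\alpha_k>0$ such that $x^{k+1}=x^k-\alpha_kg^k$ satisfies \eqref{test}.

\smallskip
\noindent\textbf{Step 4.} Set $k\leftarrow k+1$ and go to Step 1.

\hl
\medskip

For strongly convex $f$, a chord step lands strictly inside the level chord, so it is a relaxation of ME-midpoint.

Step 3 may be impossible where $f$ is not differentiable. The following variant, called \emph{ME-chord}, avoids such points almost surely. It draws $x^1$ from a distribution with a density, always skips Step 2, takes $g^k=\nabla f(x^k)$, and computes $\alpha_k$ by dichotomy on
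\[
Q(\alpha)=\frac{f(x^k)-f(x^k-\alpha g^k)}{\alpha^2\|g^k\|^2}.
\]

\hl

\noindent Dichotomy for $\alpha_k$.

\hl

\noindent\textbf{Step 1.} Draw $\xi_k$ uniformly in $[1,2]$, independently of the past. Set $\alpha=\xi_k$, $\alpha_L=0$, $\alpha_R=\infty$.

\noindent\textbf{Step 2.} If $\sigma\le Q(\alpha)\le2\sigma$, return $\alpha$. If $Q(\alpha)>2\sigma$, set $\alpha_L\leftarrow\alpha$. If $Q(\alpha)<\sigma$, set $\alpha_R\leftarrow\alpha$.

\noindent\textbf{Step 3.} If $\alpha_R=\infty$, double $\alpha$. Otherwise set $\alpha\leftarrow(\alpha_L+\alpha_R)/2$. Go to Step 2.

\hl

\section{Properties of the algorithm}\label{sec:prop}

We write $s^k=x^{k+1}-x^k$.

\begin{lemma}\label{form}
Every step of RME has the form
\begin{equation}\label{step}
s^k=-\alpha_kg^k-\beta_kh^k,\qquad g^k\in\partial f(x^k),\quad h^k\in\partial f(y^k),\quad f(y^k)=f(x^k),
\end{equation}
with $\alpha_k>0$, $\beta_k\ge0$ and
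\[
\langle h^k,x^k-y^k\rangle\le0,\qquad \|y^k-x^k\|\le2\|s^k\|,\qquad \|\beta_kh^k\|\,\|y^k-x^k\|\le\|s^k\|^2/\gamma .
\]
\end{lemma}

\begin{proof}
For a chord step take $y^k=x^k$, $h^k=g^k$ and $\beta_k=0$. For a center step, drop the index $k$ and use the orthonormal basis $u,w/\|w\|$. Then $-h/\|h\|=(\cos\theta,\sin\theta)$ and $s=(-\frac\lambda2-\frac v2\tan\theta,\,v)$. So \eqref{step} holds with
\[
\alpha\|g\|=\tfrac\lambda2+\tfrac v2\tan\theta+v\cot\theta,\qquad \beta\|h\|=v/\sin\theta .
\]
The inequalities follow from $\cos\theta>0$, $\sin\theta\ge\gamma$ and $\|s\|^2\ge\lambda^2/4+v^2\ge\lambda v$.
\end{proof}

\begin{lemma}\label{defined}
Let $f$ be bounded below. Then ME-chord is almost surely well defined, and its iterates almost surely avoid any given Lebesgue null set.
\end{lemma}

\begin{proof}
Suppose that $f$ is differentiable at $x^k$ and $g^k\ne0$. Then $Q$ is continuous on $(0,\infty)$, tends to $+\infty$ at $0$, and has nonpositive upper limit at $\infty$. Hence the doubling ends. An infinite bisection would give a common limit of $\alpha_L$ and $\alpha_R$. This limit cannot be $0$ because $Q(\alpha_R)<\sigma$, and it cannot be positive because $Q$ is continuous. So the dichotomy returns a positive rational multiple of $\xi_k$.

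Being semialgebraic, $f$ is $C^2$ on an open set $U$ of full measure. For a rational $r>0$, consider the map $(x,\xi)\mapsto x-r\xi\nabla f(x)$ on $U\times(1,2)$. For each $x$, the matrix $I-r\xi\nabla^2f(x)$ is singular for at most $n$ values of $\xi$. The map is therefore a submersion almost everywhere, and preimages of null sets are null. Taking the union over $r$, we see by induction that each $x^k$ avoids any given null set almost surely. In particular $x^k\in U$.
\end{proof}

\subsection{Two facts on semialgebraic families}

We freely use quantifier elimination, semialgebraic choice, $C^1$ cell decomposition, and the inequality $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$; see \cite{vdD}. Subscripts denote fibers, and $\dist(x,\emptyset)=\infty$. The next two lemmas are essentially known, from \cite{Par,HY} and \cite{DD} respectively. We prove them in the form that we need.

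\begin{lemma}\label{logder}
Let $h:\R^d\times\R\to\R$ be semialgebraic. There are $C>0$ and a semialgebraic $Z\subset\R^d\times\R$ with finite fibers $Z_a$ such that
\[
\min\{1,\dist(s,Z_a)\}\,|\partial_sh(a,s)|\le C|h(a,s)|\qquad\text{for all $a$ and all }s\notin Z_a .
\]
\end{lemma}

\begin{proof}
Choose $Z$ so that, on each component of $\R\setminus Z_a$, the function $h=h(a,\cdot)$ is either identically zero, or $C^1$ and nonvanishing with $|h'/h|$ monotone. In the second case let $\rho=\min\{1,\dist(s,Z_a)\}$ and $\Lambda=\rho|h'(s)/h(s)|$. Then $|h'/h|\ge\Lambda/\rho$ on an interval of length $\rho$ with endpoint $s$. Rescale this interval to $(0,1)$, so that $|h'/h|\ge\Lambda$ on it.

The function $h$ satisfies a nontrivial polynomial equation $\sum_{i\le D}p_ih^i=0$, where $\deg p_i\le D$ and $D\ge2$ does not depend on $a$. Discard the zero polynomials. For some $c>0$ depending only on $D$, there is an interval $J\subset(0,1)$ of length $c$ at distance at least $c$ from all complex roots of the $p_i$. On $J$ we have $|p_i'/p_i|\le D/c$.

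At each point of $J$, the two largest terms of the equation differ in modulus by a factor of at most $D$. So one of the functions $\log|p_ih^i/(p_{i'}h^{i'})|$, $i\ne i'$, takes its value in $[0,\log D]$. Each has derivative of modulus at least $\Lambda-2D/c$. Measuring $J$ gives $c(\Lambda-2D/c)\le(D+1)^2\log D$, which bounds $\Lambda$.
\end{proof}

\begin{lemma}\label{motion}
Let $A\subset(0,t_0)\times\R^d$ be bounded and semialgebraic, with nonempty fibers $A_t$. There are $C>0$ and $\nu\in(0,1/2]$ such that $\dist(x,A_{t'})\le C|t^\nu-t'^\nu|$ for all small $t,t'>0$ and all $x\in A_t$.
\end{lemma}

\begin{proof}
Let $B$ be an open ball containing all fibers, and let $h(t,u)=\dist(u,A_t)$. This function is $C^1$ on a dense open semialgebraic set $\Omega\subset(0,t_0)\times B$. For small $t$ the fiber $\Omega_t$ is dense in $B$. Since $h$ is $1$-Lipschitz in $u$, it is then continuous at $(t,u)$ for every $u\in B$.

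Let $b(t)=\sup_{u\in\Omega_t}|\partial_th(t,u)|\in[0,\infty]$. Choose a semialgebraic curve $u(t)\in\Omega_t$ along which $|\partial_th|\ge\min\{b(t)/2,1/t\}$. The functions $u(t)$ and $h(t,u(t))$ are bounded and semialgebraic. By their Puiseux expansions, their derivatives are $O(t^{\nu-1})$ for some $\nu\in(0,1/2]$. The chain rule gives $\min\{b(t)/2,1/t\}=O(t^{\nu-1})$, and hence $b(t)=O(t^{\nu-1})$.

For a dense set of $u$, only finitely many $t$ have $(t,u)\notin\Omega$. Integration gives $|h(t,u)-h(t',u)|\le C|t^\nu-t'^\nu|$ for these $u$, and so for all $u\in B$. Take $u=x$.
\end{proof}

\subsection{Tangent vectors to the level sets}\label{sec:tangent}

Fix a closed ball $K$ and let $X=\{x\in K:0<f(x)<t_0\}$. For $A\subset X$ write $A_t=A\cap\{f=t\}$.

A \emph{level partition} is a finite partition of $X$ into semialgebraic sets such that the nonempty fibers of each member are $C^1$ submanifolds of a common dimension. We denote by $T(x)$ the tangent space at $x$ to the fiber of the member containing $x$. Refining the partition can only shrink $T(x)$. By cell decomposition in the variables $(f(x),x)$, every finite semialgebraic partition of $X$ is refined by a level partition.

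The projection formula of \cite{BDLS} states that $\R^n$ has a finite partition into semialgebraic $C^1$ manifolds $M$, with $f|_M$ of class $C^1$, such that $\langle g,v\rangle=d(f|_M)(x)v$ whenever $x\in M$, $g\in\partial f(x)$ and $v$ is tangent to $M$ at $x$. Hence there is a level partition such that, for it and for all its refinements,
\begin{equation}\label{normal}
\partial f(x)\perp T(x)\qquad\text{for all }x\in X .
\end{equation}

We now single out the tangent vectors that can be carried to other points of the level set at Lipschitz cost. Given a level partition, define
\begin{align*}
E^0(x)&=\{v\in T(x):\|v\|\le1\},\\
E^{m+1}(x)&=\{v:\text{for every }y\in X_{f(x)}\text{ there is }w\in E^m(y)\text{ with }\|w-v\|\le\|y-x\|\}.
\end{align*}
These sets are convex and symmetric, contain $0$, and depend semialgebraically on $x$. Taking $y=x$ shows that $E^{m+1}(x)\subset E^m(x)$. They also shrink when the partition is refined. The construction is borrowed from Lipschitz selection theory \cite{Shv}. It serves as a finite substitute for the tangent vector fields of a Lipschitz stratification \cite{Par,HY}.

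\begin{definition}
A member $S$ of a level partition is a $j$-sheet if there is a $j$-dimensional subspace $W$ such that each $S_t$ is the graph of a $C^1$ map $\psi_t:U_t\to W^\perp$, with $U_t$ open in $W$ and $\|D\psi_t\|\le1/2$.
\end{definition}

\begin{lemma}\label{sheets}
Let $Z\subset X$ be semialgebraic with fibers of dimension at most $j$. Every level partition has a refinement in which $Z$ is a union of $j$-sheets and of members with fibers of dimension less than $j$.
\end{lemma}

\begin{proof}
Refine so that $Z$ is a union of members, and let $A\subset Z$ be a member with $j$-dimensional fibers. By compactness of the Grassmannian, $A$ splits into finitely many semialgebraic pieces, on each of which $T(x)$ is the graph over a fixed $W$ of a linear map of norm at most $1/2$. Decompose each piece into $C^1$ cells in the coordinates $(f(x),x)\in\R\times W\times W^\perp$. The projection of $A_t$ to $W$ is locally injective, so every cell is a graph over a cell of $\R\times W$. The cells with $j$-dimensional fibers are $j$-sheets, because their fibers are open in those of $A$.
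\end{proof}

The next proposition says that, away from a smaller set, $E^m$ detects every short displacement within a sheet.

\begin{proposition}\label{detect}
Let $S$ be a $j$-sheet and $m\ge0$. There are $c>0$ and a semialgebraic $Y\subset X$, with $Y_t\subset\overline{S_t}$ and $\dim Y_t<j$, such that
\begin{equation}\label{eqdetect}
\sup_{v\in E^m(q)}\langle v,q'-q\rangle\ge c\rho\|q'-q\|
\end{equation}
whenever $q,q'\in S_t$ and $2\|q'-q\|<\rho\le\min\{1,\dist(q,Y_t)\}$.
\end{proposition}

\begin{proof}
If $j=0$ then $q'=q$, and we take $Y=\emptyset$. Let $j\ge1$, and call a semialgebraic family of subsets of $W$ \emph{thin} if its fibers have dimension less than $j$. Put $q(t,u)=(u,\psi_t(u))$. Let $\partial$ denote differentiation with respect to one of the orthonormal coordinates of $u$.

\emph{Claim.} Let $a$ be a parameter that includes $t$. Let $\kappa(a,u)>0$ be a semialgebraic function such that $\kappa\,\partial q\notin E^m(q)$ on its domain. Then there are $c_0>0$ and a thin family $Z$ such that $\kappa(a,u)\ge c_0\min\{1,\dist(u,Z_a)\}$.

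To prove the claim, we define semialgebraic maps $x_0,\dots,x_m$ of $(a,u)$, with values in $X_t$. We set $v_i=\kappa\,\partial x_i$ where this derivative exists, and $v_i=0$ elsewhere. Start with $x_0=q$. Where $v_i\notin E^{m-i}(x_i)$, choose $x_{i+1}$ so that
\begin{equation}\label{witness}
\text{no }w\in E^{m-i-1}(x_{i+1})\text{ satisfies }\|w-v_i\|\le\|x_{i+1}-x_i\|.
\end{equation}
Elsewhere take $x_{i+1}=x_i$.

Outside a thin family $Z$, each $x_i(a,\cdot)$ is defined and $C^1$ near $u$, and stays locally in one member of the partition. There $v_m\in T(x_m)$. Apply Lemma~\ref{logder} to the components of $x_{i+1}-x_i$, extended by zero, with the remaining coordinates of $u$ as additional parameters. After enlarging $Z$ we get
\[
\min\{1,\dist(u,Z_a)\}\,\|\partial(x_{i+1}-x_i)\|\le C\|x_{i+1}-x_i\| .
\]
Suppose that $\kappa<c_0\min\{1,\dist(u,Z_a)\}$ at some point. There $\|v_{i+1}-v_i\|\le c_0C\|x_{i+1}-x_i\|$. If $c_0C\le1$, then \eqref{witness} and induction on $i$ give $v_m\notin E^0(x_m)$. But $v_m\in T(x_m)$ and $\|v_m\|\le c_0(2+mC\operatorname{diam}K)$. This is a contradiction for small $c_0$, and the claim follows.

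Now let
\[
r(t,u)=\sup\{\kappa\ge0:\kappa\,\partial q\in E^m(q)\}\in[0,1].
\]
We check that $\{r=0\}$ is thin. Otherwise, for some fixed $t$, the function $r(t,\cdot)$ vanishes on a ball $B$. Apply the claim with $\kappa=\varepsilon$, where $\varepsilon\in(0,1)$ is the parameter. It gives a set $Z\subset(0,1)\times W$ of dimension at most $j$ such that $\overline Z\setminus Z$ contains the $j$-dimensional set $\{0\}\times B$, which is impossible.

Next apply the claim with $\kappa=2r$ on $\{r>0\}$. Doing this for each coordinate of $u$, and adding the sets $\{r=0\}$ to $Z$, we obtain a thin family $Z$ and $c_1>0$ such that all $j$ functions $r$ satisfy
\[
r(t,u)\ge2c_1\min\{1,\dist(u,Z_t)\}.
\]

Let $Y_t$ consist of $\overline{S_t}\setminus S_t$ and of the points of $S_t$ above $Z_t$. Take $q=q(t,u)$, $q'$ and $\rho$ as in the statement, with $q'\ne q$. A segment in $U_t$ from $u$ of length less than $\rho/2$ lifts to a curve of length less than $\sqrt5\rho/4<\rho$, which cannot end in $Y_t$. Hence the open ball of radius $\rho/2$ about $u$ lies in $U_t\setminus Z_t$. It follows that $r(t,u)\ge c_1\rho$, and that $q'-q=(z,z')\in W\times W^\perp$ with $\|z'\|\le\|z\|/2$. By convexity and symmetry,
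\[
v=\frac{c_1\rho}{2\sqrt j\,\|z\|}\,(z,D\psi_t(u)z)\in E^m(q).
\]
Finally, $\langle(z,D\psi_t(u)z),(z,z')\rangle\ge\frac34\|z\|^2$ and $\|q'-q\|\le2\|z\|$. This proves \eqref{eqdetect}.
\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{A displacement inequality}

\begin{theorem}\label{main}
Let $f$ be locally Lipschitz and semialgebraic, let $K$ be a closed ball, and let $\ell\in\R$. There are $C,t_0>0$ and $\nu\in(0,1/2]$ with the following property. Suppose that $x^1,\dots,x^N$ and $y^1,\dots,y^{N-1}$ lie in $K$, that \eqref{step} holds with arbitrary real $\alpha_k,\beta_k$, and that
\[
\ell<f(x^N)\le\dots\le f(x^1)<\ell+t_0 .
\]
Set $e_k=\|s^k\|^2+\|\beta_kh^k\|\,\|y^k-x^k\|$. Then
\[
\|x^N-x^1\|\le C\Big[\Big(\sum_{k<N}e_k\Big)^{1/2}+(f(x^1)-\ell)^\nu-(f(x^N)-\ell)^\nu\Big].
\]
\end{theorem}

The idea is that one step moves along the level set only to second order. We show, by descending induction on the dimension of the sheets, that longer and longer blocks of steps have the same property.

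\begin{proof}
We may assume $\ell=0$, and we use the notation of Section~\ref{sec:tangent}.

\emph{Step 1: choice of sets.} Let $X^n=X$ and $m_{n+1}=1$, and let $\cP_{n+1}$ be a level partition satisfying \eqref{normal}. For $j=n,\dots,0$, suppose that $X^j$ has closed fibers of dimension at most $j$, and proceed as follows.
\begin{itemize}
\item Apply Lemma~\ref{sheets} to $X^j$ to get a refinement $\cP_j$ of $\cP_{j+1}$. Let $M_j$ be the number of its $j$-sheets in $X^j$, and put $m_j=m_{j+1}+2M_j+3$.
\item Apply Proposition~\ref{detect} to each of these sheets, with the partition $\cP_j$ and $m=m_j$.
\item Let $X^{j-1}$ be the fiberwise closure of the union of the resulting sets $Y$ and of the remaining members of $\cP_j$ in $X^j$.
\end{itemize}
Then $X^{j-1}\subset X^j$ has closed fibers of dimension less than $j$, and $X^{-1}=\emptyset$. Define
\[
\rho_j(x)=\min\{1,\dist(x,X^{j-1}_{f(x)})\},\qquad\text{so that }\rho_{n+1}=0\text{ and }\rho_0=1 .
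\]

We have built finitely many bounded semialgebraic families: the $X^j_t$, the fibers of the sheets, and the sets $\{(x,v):x\in X_t,\ v\in E^m(x)\}$ for $\cP_j$ and $m\le m_j$. Decrease $t_0$ so that each family is empty for all $t$ or for none. By Lemma~\ref{motion}, after decreasing $t_0$ again, there is a function $\varphi(t)=C't^\nu$ such that, in each family, every point at level $t$ lies within $\frac12|\varphi(t)-\varphi(t')|$ of some point at level $t'$. None of these choices depends on the sequence.

\emph{Step 2: a chain inequality.} Consider the metric
\[
\delta(x,y)=\|x-y\|+|\varphi(f(x))-\varphi(f(y))|
\]
on $X$. Each $\rho_j$ is $1$-Lipschitz for $\delta$. For the partition $\cP_j$ define
\[
D_m(x,y)=\delta(x,y)^2+\sup_{v\in E^m(x)}\langle v,y-x\rangle .
\]
We have $D_m\ge\delta^2$, and $D_m$ can only decrease when $m$ grows or the partition is refined.

Let $m<m_j$, $v\in E^{m+1}(x)$ and $y\in X$. Move the pair $(x,v)$ to the level of $y$ using Step 1, and then use the definition of $E^{m+1}$. This gives $w\in E^m(y)$ with $\|w-v\|\le\delta(x,y)$. Apply this with $x=z_0$ and $y=z_i$, for any points $z_0,\dots,z_r\in X$. We get
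\begin{equation}\label{chain}
D_{m+1}(z_0,z_r)\le\sum_{i<r}D_m(z_i,z_{i+1})+2\Big(\sum_{i<r}\delta(z_i,z_{i+1})\Big)^2 .
\end{equation}
In particular,
\begin{equation}\label{short}
D_{m+1}(z_0,z_r)\le9\sum_{i<r}D_m(z_i,z_{i+1})\qquad\text{if }r\le4 .
\end{equation}

\emph{Step 3: the induction.} For $a\le b$ let
\[
\omega(a,b)=\sum_{a\le k<b}e_k+\big(\varphi(f(x^a))-\varphi(f(x^b))\big)^2 .
\]
Because the values are monotone, $\omega$ is superadditive: $\omega(a,k)+\omega(k,b)\le\omega(a,b)$ for $a\le k\le b$. If $v\in E^1(x^k)$, then \eqref{normal} gives $\langle v,g^k\rangle=0$ and $|\langle v,h^k\rangle|\le\|h^k\|\,\|y^k-x^k\|$. Hence, for each of our partitions,
\begin{equation}\label{one}
D_1(x^k,x^{k+1})\le2\omega(k,k+1).
\end{equation}
We prove the following statement for $j=n+1,n,\dots,0$.
\begin{quote}
$(H_j)$ There are $\varepsilon_j,C_j>0$, independent of the sequence, such that $\omega(a,b)\le\varepsilon_j\rho_j(x^a)^2$ implies $D_{m_j}(x^a,x^b)\le C_j\,\omega(a,b)$ for the partition $\cP_j$.
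\end{quote}
The theorem follows from $(H_0)$. Indeed, if $\omega(1,N)\le\varepsilon_0$ then $\|x^N-x^1\|^2\le C_0\,\omega(1,N)$. Otherwise $\|x^N-x^1\|^2\le(\operatorname{diam}K)^2\omega(1,N)/\varepsilon_0$.

Statement $(H_{n+1})$ holds because $\omega(a,b)=0$ forces $x^a=x^b$. Assume $(H_{j+1})$, work with $\cP_j$, and put $m=m_{j+1}$. Let $\rho=\rho_j(x^a)$ and $\omega=\omega(a,b)\le\varepsilon\rho^2$. We may assume $\rho>0$. Below, $\lesssim$ hides constants that depend neither on the sequence nor on $\varepsilon$. We will require $\varepsilon\le1$ to be small finitely many times.

\emph{Step 4: projection onto the sheets.} Let $k_0=a$, and let $k_{i+1}$ be the first $k\in(k_i,b]$ with
\[
\omega(k_i,k)>\varepsilon_{j+1}\,\rho_{j+1}(x^{k_i})^2 .
\]
Let $k_r$ be the last index so defined. Put $z_i=x^{k_i}$ and $\omega_i=\omega(k_i,k_{i+1})$. Statement $(H_{j+1})$ applies to $[k_i,k_{i+1}-1]$ and to $[k_r,b]$. With \eqref{one} and \eqref{short}, it gives
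\begin{equation}\label{blocks}
D_{m+1}(z_i,z_{i+1})\lesssim\omega_i\quad(i<r),\qquad D_m(z_r,x^b)\lesssim\omega .
\end{equation}
If $r=0$ we are done. Otherwise, for $i<r$, the choice of $k_{i+1}$ gives $\rho_{j+1}(z_i)\lesssim\sqrt{\omega_i}$. By \eqref{blocks}, also $\rho_{j+1}(z_{i+1})\lesssim\sqrt{\omega_i}$. For small $\varepsilon$ these numbers are less than $1$. So each $z_i$ has a nearest point $q_i$ in $X^j_{f(z_i)}$, and
\begin{equation}\label{near}
\|z_i-q_i\|+\|z_{i+1}-q_{i+1}\|\lesssim\sqrt{\omega_i}\qquad(i<r).
\end{equation}

Let $r'\le r$ be maximal such that $\delta(x^a,q_i)\le\rho/2$ for all $i\le r'$. It exists for small $\varepsilon$, by \eqref{near}. For $i\le r'$ we have $\rho_j(q_i)\ge\rho/2$, so $q_i$ belongs to one of the $M_j$ sheets. As $q_i$ is a nearest point, $z_i-q_i\perp T(q_i)$. By the definition of $E^1$, this yields
\begin{equation}\label{proj}
D_1(q_i,z_i)=\|z_i-q_i\|^2,\qquad D_1(z_i,q_i)\le2\|z_i-q_i\|^2 .
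\end{equation}
Applying \eqref{short} to $q_i,z_i,z_{i+1},q_{i+1}$, we obtain
\begin{equation}\label{link}
D_{m+2}(q_i,q_{i+1})\lesssim\omega_i\qquad(i<r').
\end{equation}

\emph{Step 5: motion on the sheets.} Different sheets can be very close to each other, and the $q_i$ may jump between them. We show by induction on $l\le M_j$ that, for $i\le i'\le r'$,
\begin{equation}\label{visits}
D_{m+2+2l}(q_i,q_{i'})\lesssim\omega(k_i,k_{i'})\quad\text{if $q_i,\dots,q_{i'}$ meet at most $l$ sheets.}
\end{equation}
The case $l=0$ is vacuous. Let $l\ge1$, $\mu=m+2l+1$ and $\bar\omega=\omega(k_i,k_{i'})$. Let $S$ be the sheet of $q_i$, and let $p_0=q_i,p_1,\dots,p_L$ be the successive terms of $q_i,\dots,q_{i'}$ that lie in $S$. Denote by $\bar\omega_s$ the value of $\omega$ on the index interval corresponding to $p_s,p_{s+1}$, and let $H_s=\varphi(f(p_s))-\varphi(f(p_{s+1}))\ge0$. Then
\[
\sum_s\bar\omega_s\le\bar\omega,\qquad\sum_sH_s\le\sqrt{\bar\omega}.
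\]
The terms strictly between $p_s$ and $p_{s+1}$, if any, meet at most $l-1$ sheets, and so do the terms after $p_L$. The induction hypothesis, \eqref{link} and \eqref{short} give
\begin{equation}\label{exc}
D_\mu(p_s,p_{s+1})\lesssim\bar\omega_s,\qquad D_\mu(p_L,q_{i'})\lesssim\bar\omega .
\end{equation}

By Step 1, there is $\tilde p\in S_{f(p_s)}$ with $\|\tilde p-p_{s+1}\|\le H_s$. By \eqref{exc} we have $\|\tilde p-p_s\|\lesssim\sqrt\omega$, so $\|\tilde p-p_s\|<\rho/4$ for small $\varepsilon$. Apply Proposition~\ref{detect} to $p_s$ and $\tilde p$, with $\rho/2$ in place of $\rho$. The vector $v\in E^{m_j}(p_s)\subset E^\mu(p_s)$ constructed in its proof has norm $\lesssim\rho$. Therefore
\[
\rho\|\tilde p-p_s\|\lesssim\langle v,p_{s+1}-p_s\rangle+\langle v,\tilde p-p_{s+1}\rangle\lesssim\bar\omega_s+\rho H_s ,
\]
where we take $v=0$ if $\tilde p=p_s$. Thus $\delta(p_s,p_{s+1})\lesssim H_s+\bar\omega_s/\rho$. This bound is linear in $\bar\omega_s$, so it can be summed. Since $\bar\omega\le\rho^2$,
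\[
\sum_s\delta(p_s,p_{s+1})\lesssim\sqrt{\bar\omega}+\bar\omega/\rho\lesssim\sqrt{\bar\omega}.
\]
Now \eqref{chain}, applied to $p_0,\dots,p_L,q_{i'}$, and \eqref{exc} prove \eqref{visits}.

\emph{Step 6: conclusion.} With $l=M_j$, \eqref{visits} gives $\delta(q_0,q_{r'})\lesssim\sqrt\omega$. If $r'<r$, then \eqref{blocks} and \eqref{near} imply $\delta(x^a,q_{r'+1})\lesssim\sqrt\varepsilon\,\rho$. For small $\varepsilon$ this contradicts the maximality of $r'$. Hence $r'=r$. Apply \eqref{short} to $x^a,q_0,q_r,z_r,x^b$, using \eqref{blocks}--\eqref{proj} and \eqref{visits}. We get $D_{m+3+2M_j}(x^a,x^b)\lesssim\omega$, which is $(H_j)$.
\end{proof}

\subsection{Global convergence for semialgebraic functions}

\begin{theorem}\label{decrease}
Let $f$ be locally Lipschitz and semialgebraic. Let $(x^k)$ be a bounded sequence with $x^{k+1}=x^k-\alpha_kg^k$, where $g^k\in\partial f(x^k)$ and $\alpha_k\in\R$.
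\begin{enumerate}
\item[(i)] If $f(x^k)$ is strictly decreasing and $\sum_k\|s^k\|^2<\infty$, then $(x^k)$ converges.
\item[(ii)] If \eqref{sd} holds for all $k$ with some $\sigma>0$, then $(x^k)$ converges to a point $\bar x$, and for some $\nu>0$,
\begin{equation}\label{holder}
\|x^k-\bar x\|=O\big((f(x^k)-f(\bar x))^\nu\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lim f(x^k)$. In case (i), Theorem~\ref{main} with $y^k=x^k$ applies to $x^k,\dots,x^N$ for all large $k$ and all $N>k$. It shows that the sequence is Cauchy.

In case (ii), if $f(x^k)=\ell$ for some $k$, the sequence is constant from then on. Otherwise we use Theorem~\ref{main} in the same way, with $\sum_{i\ge k}\|s^i\|^2\le(f(x^k)-\ell)/\sigma$. Since $\nu\le1/2$, letting $N\to\infty$ gives \eqref{holder}.
\end{proof}

The limit in Theorem~\ref{decrease} need not be critical. The upper bound in \eqref{test} is what rules out jamming.

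\begin{theorem}[Convergence of RME]\label{global}
Let $f$ be locally Lipschitz and semialgebraic. Every bounded infinite sequence generated by RME converges to a critical point $\bar x$ and satisfies \eqref{holder}.
\end{theorem}

\begin{proof}
By Lemma~\ref{form} and \eqref{test}, the points $y^k$ are bounded, the values decrease strictly, and
\[
e_k\le(1+1/\gamma)\,\big(f(x^k)-f(x^{k+1})\big)/\sigma .
\]
As in the previous proof, Theorem~\ref{main} gives convergence to some $\bar x$, and \eqref{holder}. By Lemma~\ref{form}, also $y^k\to\bar x$.

Suppose that $0\notin\partial f(\bar x)$. The map $\partial f$ is locally bounded, with closed graph and convex values. So there are a unit vector $u$ and $c>0$ such that $\langle g^k,u\rangle\ge c$ and $\langle h^k,u\rangle\ge c$ for large $k$. Put $R_k=\|x^k-\bar x\|$. Summing \eqref{step} gives
\begin{equation}\label{time}
0<\sum_{i\ge k}(\alpha_i+\beta_i)\le R_k/c .
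\end{equation}
Hence $\sum_{i\ge k}\|s^i\|=O(R_k)$, and all $x^i,y^i$ with $i\ge k$ lie within $O(R_k)$ of $\bar x$. For these $i$, the upper bound in \eqref{test} gives
\[
0\le f(y^i)-f(\bar x)=f(x^i)-f(\bar x)\le2\sigma\Big(\sum_{l\ge k}\|s^l\|\Big)^2=O(R_k^2).
\]
Locally Lipschitz semialgebraic functions are semismooth \cite{BDL}: as $x\to\bar x$,
\[
f(x)-f(\bar x)-\langle g,x-\bar x\rangle=o(\|x-\bar x\|)\qquad\text{uniformly in }g\in\partial f(x).
\]
So $\langle g^i,x^i-\bar x\rangle$ and $\langle h^i,y^i-\bar x\rangle$ are $o(R_k)$ as $k\to\infty$, uniformly in $i\ge k$. Since $\langle h^i,x^i-y^i\rangle\le0$,
\[
R_i^2-R_{i+1}^2\le2\alpha_i\langle g^i,x^i-\bar x\rangle+2\beta_i\langle h^i,x^i-\bar x\rangle\le(\alpha_i+\beta_i)\,o(R_k).
\]
Summing over $i\ge k$ and using \eqref{time}, we get $R_k^2\le o(R_k^2)$. This is impossible, because $R_k>0$.
\end{proof}

\begin{corollary}\label{as}
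Let $f$ be locally Lipschitz, semialgebraic and coercive, and let $\sigma>0$. Almost surely, ME-chord is well defined, decreases $f$ at every iteration, and either stops at a critical point or converges to one.
\end{corollary}

\begin{proof}
The function is bounded below and its sublevel sets are bounded. Apply Lemma~\ref{defined} and Theorem~\ref{global}.
\end{proof}

\subsection{Linear convergence for $L$-smooth strongly convex functions}\label{sec:linear}

In the smooth setting of \cite{ME}, chord steps retain a linear rate. Here $f$ need not be semialgebraic.

\begin{proposition}
If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, every chord step satisfies
\[
f(x^{k+1})-\min f\le\Big(1-\frac{8\mu\sigma}{(L+4\sigma)^2}\Big)\big(f(x^k)-\min f\big).
\]
\end{proposition}

\begin{proof}
The descent lemma and the upper bound in \eqref{test} give $\alpha_k-L\alpha_k^2/2\le2\sigma\alpha_k^2$, so $\alpha_k\ge2/(L+4\sigma)$. Combine this with the lower bound in \eqref{test} and with $\|g^k\|^2\ge2\mu(f(x^k)-\min f)$.
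\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{The midpoint rule jams.} We adapt the function studied in \cite{AO}. Let $f(u,v)=2|u|+|v|$, and start from $(u_1,v_1)$ with $0<2|u_1|<v_1$. At any point with $0<2|u|<v$, the level chord corresponds to the step size $4|u|/3$. Its midpoint is $(-u/3,\,v-2|u|/3)$, which lies in the same region. So ME-midpoint converges to $(0,v_1-|u_1|)$, which is not critical. By Corollary~\ref{as}, ME-chord converges to the minimizer almost surely.

\paragraph{The length can be infinite.} Let $f(u,v)=|u|+v^2$. Almost surely, the iterates $(u_k,v_k)$ of ME-chord avoid both axes and converge to the origin. We have $v_{k+1}=(1-2\alpha_k)v_k$, so $v_k\to0$ forces $\sum_k\alpha_k=\infty$. As $\|g^k\|\ge1$, it follows that $\sum_k\|s^k\|=\infty$. No argument based on finite length can therefore prove Corollary~\ref{as}.

\paragraph{The exponent two is optimal.} In the last example the level sets are twisted triangular tubes around a circle. Each step across the tube moves the iterate along the circle by a second order amount, always in the same direction.

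\begin{proposition}\label{sharp}
There are a locally Lipschitz semialgebraic $f:\R^4\to\R$ and a bounded subgradient sequence with positive step sizes and strictly decreasing values, such that $\sum_k\|s^k\|^p<\infty$ for every $p>2$ and the cluster points fill a circle.
\end{proposition}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$, let $\zeta=e^{2\pi i/3}$, and put
\[
f(z_1,z_2)=\max_{l=0,1,2}\operatorname{Re}\big(-2\zeta^l\,\bar z_1z_2\big)+\big||z_1|^2-1\big| .
\]
This is a maximum of six real polynomials. It is invariant under the isometries $(z_1,z_2)\mapsto e^{iu}(z_1,\zeta^lz_2)$. For $r>0$ we have $f(1,r)=r$, and the convex hull of the active gradients is
\[
\partial f(1,r)=\{(\bar cr+b,\,c):\ c=1+i\beta,\ \beta\in[-\sqrt3,\sqrt3],\ b\in[-2,2]\}.
\]
For large $k$ let $r_k=k^{-1/2}$ and $x^k=e^{iu_k}(1,\zeta^kr_k)$, where $u_{k+1}=u_k+\eta_k$ and
\[
\eta_k=-\arctan\frac{\sqrt3\,r_kr_{k+1}}{2-r_kr_{k+1}}\sim-\frac{\sqrt3}{2k}.
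\]
Write $r,r',\eta$ for $r_k,r_{k+1},\eta_k$. The choice of $\eta$ means that $\sin\eta=-rr'\sin(\eta+2\pi/3)$. After an isometry, $x^k=(1,r)$ and
\[
x^k-x^{k+1}=(1-e^{i\eta},\ r-e^{i\eta}\zeta r').
\]
Write the second component as $\alpha c$ with $\alpha$ real and $c=1+i\beta$. Then $\alpha\sim3r/2$ and $\beta\to-1/\sqrt3$. The imaginary part of $\alpha\bar cr$ is $rr'\sin(\eta+2\pi/3)=-\sin\eta$. So the first component equals $\alpha(\bar cr+b)$ with $b=(1-\cos\eta)/\alpha-r\to0$. Thus $x^k-x^{k+1}\in\alpha\,\partial f(x^k)$ for large $k$.

Finally, $f(x^k)=r_k$ and $\|s^k\|\sim\sqrt{3/k}$. Since $\eta_k\to0$ and $\sum_k\eta_k=-\infty$, the cluster points form the circle $\{|z_1|=1,\ z_2=0\}$.
\end{proof}

In this example $f(x^k)-f(x^{k+1})\sim\|s^k\|^3/(6\sqrt3)$. So Theorem~\ref{global} becomes false if the squares in \eqref{test} are replaced by cubes.

\section{Conclusion}\label{sec:conc}

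For locally Lipschitz semialgebraic functions, we bounded the displacement of a monotone subgradient sequence by a {\L}ojasiewicz term plus the $\ell_2$ norm of its step lengths. This gives convergence of bounded sequences under sufficient decrease alone, and it extends a relaxed form of ME to nonsmooth nonconvex problems.

We have not bounded the number of iterations in the nonsmooth case, and we do not know whether the safeguard $\sin\theta_k\ge\gamma$ can be removed. Our proof of Lemma~\ref{logder} uses a polynomial equation, so objectives involving exponentials also remain open.

\begin{thebibliography}{99}

\bibitem{AMA} Absil, P.-A., Mahony, R. and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16, 2005.

\bibitem{AO} Asl, A. and Overton, M. L. Analysis of the gradient method with an Armijo--Wolfe line search on a class of nonsmooth convex functions. \emph{arXiv:1711.08517}, 2017.

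\bibitem{ABS} Attouch, H., Bolte, J. and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. \emph{Mathematical Programming}, 137, 2013.

\bibitem{ME} Behling, R., Corr\^ea Aquines, R., Ferreira Zanatta, E. and Guigues, V. The Method of Ellipcenters for strongly convex minimization. \emph{arXiv:2605.12820}, 2026.

\bibitem{BGO} Behling, R., Guigues, V. and Oviedo, H. The method of ellipcenters with momentum and relaxation for convex quadratic minimization. \emph{arXiv:2608.29454}, 2026.

\bibitem{BDL} Bolte, J., Daniilidis, A. and Lewis, A. Tame functions are semismooth. \emph{Mathematical Programming}, 117, 2009.

\bibitem{BDLS} Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. Clarke subgradients of stratifiable functions. \emph{SIAM Journal on Optimization}, 18, 2007.

\bibitem{BLO} Burke, J. V., Lewis, A. S. and Overton, M. L. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. \emph{SIAM Journal on Optimization}, 15, 2005.

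\bibitem{DD} Daniilidis, A. and Drusvyatskiy, D. Sweeping by a tame process. \emph{Annales de l'Institut Fourier}, 67, 2017.

\bibitem{DDKL} Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20, 2020.

\bibitem{DGG} De Leone, R., Gaudioso, M. and Grippo, L. Stopping criteria for linesearch methods without derivatives. \emph{Mathematical Programming}, 30, 1984.

\bibitem{vdD} van den Dries, L. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{HY} Halupczok, I. and Yin, Y. Lipschitz stratifications in power-bounded o-minimal fields. \emph{Journal of the European Mathematical Society}, 20, 2018.

\bibitem{Kurdyka} Kurdyka, K. On gradients of functions definable in o-minimal structures. \emph{Annales de l'Institut Fourier}, 48, 1998.

\bibitem{LS} Lai, L. and Song, M. On the diameter of subgradient sequences in o-minimal structures. \emph{arXiv}, 2025.

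\bibitem{Par} Parusi\'nski, A. Lipschitz stratification of subanalytic sets. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 27, 1994.

\bibitem{REQS} Riis, E. S., Ehrhardt, M. J., Quispel, G. R. W. and Sch\"onlieb, C.-B. A geometric integration approach to nonsmooth, nonconvex optimisation. \emph{Foundations of Computational Mathematics}, 22, 2022.

\bibitem{Shv} Shvartsman, P. On the core of a low dimensional set-valued mapping. \emph{arXiv}, 2021.

\bibitem{Wolfe} Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Mathematical Programming Study}, 3, 1975.

\end{thebibliography}
\end{document}
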